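# Submodular Minimization over Arbitrary Cones and a Dichotomy for Smooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

In this paper we show that convex minimization and continuous submodular minimization are special cases of a single tractable problem. For a convex cone $C$, call $f$ *$C$-submodular* if $v^\top\nabla^2f(x)\,u\le0$ whenever $u\in C$ and $v\in C^*$ are orthogonal. The orthant gives the submodular functions, and the second-order cone gives a class containing every convex function. Other cones, such as the positive semidefinite cone, give nonconvex classes with no underlying lattice. We find an $\varepsilon$-additive approximate global minimizer of any such function with polynomially many evaluations, given only one interior direction of the cone.

We also prove a converse. Fix any family of smooth nonnegative cost functions of vector variables, and consider weighted sums of these costs and of terms $\|x_i-x_j\|^2$ and $\|x_i-c\|^2$. Either our algorithm minimizes all such sums in polynomial time, or minimizing them is NP-hard. For scalar variables, the tractable families are exactly the convex ones and the submodular ones.

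## 1 Introduction

A smooth function on $\mathbb R^n$ is *convex* if its Hessian is positive semidefinite, and *submodular* if the off-diagonal entries of its Hessian are nonpositive. Under either condition, polynomially many evaluations suffice to find an approximate global minimizer. For general smooth functions, exponentially many are needed [NY83].

The two cases have had separate explanations. A convex function has no spurious local minima. A submodular function can have exponentially many, but coordinatewise minima and maxima make its domain a lattice, and the lattice yields a convex extension [Lov83, Bac19]. Axelrod, Liu, and Sidford [ALS20] used this extension to minimize continuous submodular functions with a number of evaluations nearly linear in $n$.

One of their stated motivations was the search for large classes of nonconvex functions that can be minimized globally. We study two forms of this question. Is there one second-order condition that contains both convexity and submodularity and still permits global minimization? Is there anything tractable beyond it?

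**Submodularity with respect to a cone:** All cones in this paper are closed and convex. The dual of $C$ is $C^*=\{v:\langle u,v\rangle\ge0\text{ for all }u\in C\}$. We call a twice continuously differentiable function $f$ *$C$-submodular* if every Hessian $H=\nabla^2f(x)$ satisfies

$$v^\top Hu\le0\qquad\text{for all }u\in C,\ v\in C^*\text{ with }\langle u,v\rangle=0.\tag{1}$$

The three standard cones give the following classes.

- For the orthant, (1) says that $H_{ij}\le0$ for $i\ne j$. This is the class of [Bac19, ALS20].
- For the second-order cone $\{(t,x):\|x\|\le t\}$, the nonzero orthogonal pairs are multiples of $(1,\omega)$ and $(1,-\omega)$ with $\|\omega\|=1$. Thus (1) says that $\partial_t^2f\le\lambda_{\min}(\nabla_x^2f)$. The members that do not depend on $t$ are exactly the convex functions.
- For the positive semidefinite cone, the class contains $\operatorname{tr}(AX^2)$ for symmetric $A$, $-\operatorname{tr}(XBXB^\top)$ for arbitrary $B$, and $h(\operatorname{tr}AX)$ for concave $h$ and positive semidefinite $A$.

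Each class is closed under sums. A full-dimensional pointed cone defines a lattice only if it is a linear image of the orthant, so the usual convex extension is not available in general.

### 1.1 Our results

An *$r$-center* of $C$ is a vector $e$ with $\|e\|\le1$ such that the ball of radius $r$ around $e$ lies in $C\cap C^*$. Every full-dimensional pointed cone has one for some $r>0$. We can take $r=1/\sqrt n$ for the orthant, $r=1/\sqrt2$ for the second-order cone, and $r=1/\sqrt m$ for $m\times m$ positive semidefinite matrices.

**Theorem 1 (Cone-submodular function minimization).** *Let $f:\mathbb R^n\to\mathbb R$ be $C$-submodular with a global minimizer of norm at most $R$. Given an $r$-center of $C$, we can compute $x$ with $f(x)\le\min f+\varepsilon$*

*(a) deterministically, with $\operatorname{poly}(\beta R^2/\varepsilon,1/r)$ gradient evaluations, if $\|\nabla^2f\|\le\beta$;*

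*(b) with high probability, with $\operatorname{poly}(n,LR/\varepsilon,1/r)$ function evaluations, if $f$ is $L$-Lipschitz.*

*The additional running time is polynomial in these quantities and $n$.*

The algorithm needs no membership or projection oracle for $C$. It does need a direction (Remark 4.2). Dependence on $1/\varepsilon$ must be polynomial, since every function of one variable is submodular.

Theorem 1 follows from a bound with no dependence on the dimension or the cone. Write $x\preceq y$ if $y-x\in C$, and let $[a,b]=\{x:a\preceq x\preceq b\}$. Call $C$ *acute* if $C\subseteq C^*$.

**Theorem 2 (Dimension-free minimization over an order interval).** *Let $C$ be acute, $a\preceq b$, and $D=\|b-a\|$. Let $F$ be continuously differentiable on $[a,b]$, and suppose that $T(x)=x-\nabla F(x)$ is an order-preserving map of $[a,b]$ into itself. For $0<\varepsilon\le D^2$, a deterministic algorithm that is given only $a,b,\varepsilon$ finds $x\in[a,b]$ with $F(x)\le\min_{[a,b]}F+\varepsilon$ using $O((D^2/\varepsilon)^4)$ evaluations of $T$.*

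Iterating $T$ from $a$ or from $b$ converges to its least or greatest fixed point. Theorem 2 competes with the best fixed point. Example 1 applies it to the nonconvex formula for the mutual information of low-rank matrix estimation.

To state the converse, fix $d\ge1$. A *cost function* of arity $k$ is a twice continuously differentiable $f:(\mathbb R^d)^k\to[0,\infty)$ with bounded Hessian. Given a family $\mathcal L$ of cost functions, an *instance* on variables $x_1,\dots,x_m\in\mathbb R^d$ is a function

$$\Phi(x)=\sum_s\alpha_s f_s(x_{i_{s,1}},\dots,x_{i_{s,k_s}})+\sum_{i<j}w_{ij}\|x_i-x_j\|^2+\sum_i\lambda_i\|x_i-c_i\|^2,$$

where $f_s\in\mathcal L$, $\alpha_s,w_{ij}\ge0$, $\lambda_i>0$, and $c_i\in\mathbb R^d$. We call the last two kinds of terms *springs* and *anchors*. Let $B$ be a common upper bound on the number of terms and on all of $k_s,\alpha_s,w_{ij},\lambda_i,1/\lambda_i,\|c_i\|,f_s(0),\|\nabla^2f_s\|$.

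Call $\mathcal L$ *conic* if there is an acute cone $C\subseteq\mathbb R^d$ such that every $f\in\mathcal L$ is $C^k$-submodular and is convex along the subspace $(C^\perp)^k$, where $k$ is the arity of $f$.

**Theorem 3 (Dichotomy).** *Let $\mathcal L$ be any family of cost functions.*

*(a) If $\mathcal L$ is conic, then an $\varepsilon$-additive approximate minimizer of any instance can be computed in time $\operatorname{poly}(B,1/\varepsilon)$, given evaluation oracles for the $f_s$.*

*(b) Otherwise, computing a $1$-additive approximate minimizer is NP-hard. This holds for a fixed finite subfamily of $\mathcal L$ and a fixed finite set of rational coefficients.*

When $d=1$, the acute cones are $\{0\}$ and the two half-lines. So unless $\mathrm P=\mathrm{NP}$, a scalar family is tractable exactly when all its members are convex or all are submodular. Already for $d=3$, some tractable families require a nonpolyhedral cone (Example 2).

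### 1.2 Previous Work

Polynomial time submodular minimization begins with [GLS81]; see [EN26] for a recent strongly polynomial algorithm. Bach [Bac19] treated products of intervals, and [ALS20] obtained $\widetilde O(nL^6/\varepsilon^6)$ evaluations on $[0,1]^n$, with $L$ the $\ell_\infty$-Lipschitz constant. Extensions to diamonds and modular lattices [Kui11, Mod26] retain a meet and a join. Our exponents are large, and we do not improve the specialized bounds for convex or submodular functions. For a general cone we know of no earlier polynomial bound.

| Problem | Previous tractability result | This paper |
|---|---|---|
| Convex functions | classical [NY83] | second-order cone in Theorem 1 |
| Continuous submodular functions | [Bac19, ALS20] | orthant in Theorem 1 |
| $C$-submodular functions, general $C$ | none known to us | Theorem 1 |
| Classification of cost families | finite domains [TŽ16] | smooth costs on $\mathbb R^d$ with springs and anchors |

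**Table 1:** Classes of functions that can be minimized globally.

Condition (1) is classical outside global optimization. It says that $-H$ is cross-positive [SV70], or that $H$ is a Z-transformation [GT09]. It is the standard condition for the gradient flow to preserve the order [Vol72, HS05].

Our algorithm couples many copies of the variable along a line. This idea is *spatial coupling*, from coding theory [KRU11], and its analyses are the closest earlier work. Potential functions were used to prove convergence to a prescribed extreme fixed point for vector and measure-valued recursions [YJNP12, KYMP14], and to treat general minimizers of scalar recursions [YJNP14]. The analogy with a particle of conserved energy appears in [TTK12]. Monotone iteration for boundary value problems is also classical [Sat72]. What we add is a comparison of two chains at their common endpoint, which certifies optimality against an arbitrary unknown minimizer.

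Theorem 3 is modeled on the dichotomy of Thapper and Živný [TŽ16] for finite-valued constraint satisfaction. Our gadgets are approximate versions of the expressibility constructions of that area [CCJK06]. Over infinite domains, several tractable classes of piecewise linear costs are identified in [BMV22].

### 1.3 Organization

Section 1.4 describes the main ideas, and Section 2 collects facts about cones. We prove Theorem 2 in Section 3, Theorem 1 in Section 4, and Theorem 3 in Section 5. A routine lemma about gadgets is proved in Appendix A.

### 1.4 Overview

The proof of Theorem 2 is easiest to see in continuous time. Along a solution of $u''=\nabla F(u)$ on $[0,\tau]$, the quantity $E(u)=F(u)-\frac12\|u'\|^2$ is constant. Let $u$ be the least solution in $[a,b]$ that runs from $a$ to $b$. It is the limit of a monotone iteration.

Let $q$ be a global minimizer, and let $v$ be a solution in $[a,b]$ that runs from $q$ to $b$. Then $u\preceq v\preceq b$. Both curves end at $b$, so $0\preceq v'(\tau)\preceq u'(\tau)$. Since the cone is acute, $\|v'(\tau)\|\le\|u'(\tau)\|$, and hence

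$$E(u)=F(b)-\tfrac12\|u'(\tau)\|^2\le F(b)-\tfrac12\|v'(\tau)\|^2=E(v)\le F(q).$$

It follows that $F(u)\le F(q)+\frac12\|u'\|^2$ along the whole curve. For large $\tau$, an increasing curve from $a$ to $b$ must be slow somewhere, and that point is nearly optimal. Section 3 discretizes this argument and bounds the number of iterations.

For hardness, we first use a nonconvex cost to build a gadget with exactly two optimal states. We then consider all displacements that switching between these states can produce in another variable. If two displacements have negative inner product, we can encode Max-Cut. If not, they generate an acute cone, and every cost function is submodular with respect to that cone.

## 2 Preliminaries

**Miscellaneous notation.** Vector norms are Euclidean and Hessian norms are spectral. We write $x_V$ for the orthogonal projection of $x$ onto a subspace $V$, applied blockwise to tuples. Sequences of vectors are compared entry by entry.

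**Acute cones.** If $C$ is acute and $0\preceq x\preceq y$, then

$$\|x\|^2\le\langle x,y\rangle\le\|y\|^2.\tag{2}$$

Every $x\in[a,b]$ satisfies $\langle x-a,b-x\rangle\ge0$, so it lies in the ball that has the segment from $a$ to $b$ as a diameter. Thus $[a,b]$ is compact with diameter $\|b-a\|$. For any cone $C$, the cone $C\cap C^*$ is acute.

**Resolvents.** The next lemma is a form of the characterization in [SV70].

**Lemma 2.1.** *Let $H$ be symmetric. If $H$ satisfies (1) and $\|H\|<1$, then $(I+H)^{-1}$ preserves both $C$ and $C^*$. Conversely, if $(I+\tau H)^{-1}$ preserves $C$ for all small $\tau>0$, then $H$ satisfies (1).*

*Proof.* Suppose $(I+H)z\in C$. Projecting $z$ onto $C$ gives $z=u-v$ with $u\in C$, $v\in C^*$, and $\langle u,v\rangle=0$. Then

$$0\le\langle v,(I+H)z\rangle=v^\top Hu-v^\top(I+H)v\le-(1-\|H\|)\|v\|^2.$$

So $v=0$ and $z\in C$. Condition (1) is symmetric in $C$ and $C^*$, which gives the claim for $C^*$.

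For the converse, take orthogonal $u\in C$ and $v\in C^*$, and let $\tau\to0$ in $0\le\langle v,(I+\tau H)^{-1}u\rangle=-\tau v^\top Hu+O(\tau^2)$. ∎

## 3 Minimization over an Order Interval

In this section $C,a,b,F,T$ satisfy the hypotheses of Theorem 2. Both $x$ and $T(x)$ lie in $[a,b]$, so $\|\nabla F\|\le D$. Every minimizer $q$ of $F$ on $[a,b]$ is a fixed point of $T$, because first-order optimality gives

$$0\le\langle\nabla F(q),T(q)-q\rangle=-\|\nabla F(q)\|^2.$$

Fix an integer $w\ge2$, and set $N=w^2$, $\ell=b-a$, and $\delta=D^2/w$.

### 3.1 Chains and their energy

Given $p$ and $y=(y_1,\dots,y_{N-1})$, let $S(p,y)$ be the solution $u=(u_0,\dots,u_N)$ of

$$u_0=p,\qquad u_N=b,\qquad u_j-w^2(u_{j+1}-2u_j+u_{j-1})=y_j\quad(1\le j<N).\tag{3}$$

We call $u$ a *chain* and write $d_j=u_j-u_{j-1}$ for its increments. The system is strictly diagonally dominant with nonpositive off-diagonal entries, and it preserves constants. Each $u_j$ is therefore a convex combination of $p,y_1,\dots,y_{N-1},b$ with fixed coefficients. In particular, $S$ is order-preserving.

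We say that $(p,y)$ is *increasing* if $a\preceq p\preceq y_1\preceq\dots\preceq y_{N-1}\preceq b$. The first lemma shows that such data give short increments.

**Lemma 3.1.** *If $(p,y)$ is increasing, then $0\preceq d_j\preceq2\ell/w$ for all $j$. Consequently $\|d_j\|\le2D/w$ and $\sum_j\|d_j\|^2\le2\delta$.*

*Proof.* All $u_j$ lie in $[p,b]$, so $d_1,d_N\in C$. Subtracting consecutive equations in (3) gives

$$d_j-w^2(d_{j+1}-2d_j+d_{j-1})=y_j-y_{j-1}\qquad(2\le j<N).$$

This system has the same form as (3). So each $d_j$ is a convex combination of elements of $C$.

Next, $w^2(d_{j+1}-d_j)=u_j-y_j\in[-\ell,\ell]$. Hence $d_j\preceq d_i+\ell/w$ whenever $|i-j|\le w$. Average this over $w$ consecutive indices $i$ that include $j$. The corresponding $d_i$ sum to at most $\ell$, so $d_j\preceq2\ell/w$. By (2), $\|d_j\|\le2D/w$ and $\sum_j\|d_j\|^2\le\frac2w\sum_j\langle d_j,\ell\rangle\le2\delta$. ∎

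The second lemma is the discrete conservation law. For $1\le j\le N$ define

$$E_j(u)=\frac{F(u_{j-1})+F(u_j)}2-\frac{w^2}2\|d_j\|^2.$$

**Lemma 3.2.** *Let $(p,y)$ be increasing, $u=S(p,y)$, and $\rho_j=T(u_j)-y_j$. For $1\le i\le N$,*

$$\Big|E_N(u)-E_i(u)+\frac12\sum_{j=i}^{N-1}\langle\rho_j,d_j+d_{j+1}\rangle\Big|\le3\delta.$$

*Proof.* Let $R_j=\frac12\|d_j\|^2+\langle T(u_j)-T(u_{j-1}),d_j\rangle$. On the segment from $u_{j-1}$ to $u_j$, the function $\langle T(\cdot),d_j\rangle$ is nondecreasing, since $T$ preserves the order and $d_j\in C\subseteq C^*$. Integrating $\nabla F(x)=x-T(x)$ along the segment gives

$$|F(u_j)-F(u_{j-1})-\langle\nabla F(z),d_j\rangle|\le R_j\qquad\text{for }z\in\{u_{j-1},u_j\}.\tag{4}$$

By Lemma 3.1,

$$\sum_jR_j\le\delta+\frac2w\langle T(u_N)-T(u_0),\ell\rangle\le3\delta.$$

Equation (3) says that $w^2(d_{j+1}-d_j)=\nabla F(u_j)+\rho_j$. Therefore

$$E_{j+1}(u)-E_j(u)=\tfrac12\big(F(u_{j+1})-F(u_{j-1})\big)-\tfrac12\langle\nabla F(u_j)+\rho_j,\,d_j+d_{j+1}\rangle.$$

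By (4), this differs from $-\frac12\langle\rho_j,d_j+d_{j+1}\rangle$ by at most $(R_j+R_{j+1})/2$. Now sum over $j$. ∎

### 3.2 Dimension-free approximate minimization

The algorithm alternates between solving (3) and applying $T$ to the chain. We allow inexact evaluations $\widetilde T$ that satisfy

$$-h\preceq\widetilde T(x)-T(x)\preceq h,\qquad h=\frac{\ell}{4w^3}.\tag{5}$$

If $[a,b]$ contains a ball of radius $\varrho$, then by symmetry and convexity it contains one around its midpoint. In that case (5) holds whenever the error has norm at most $\varrho/(2w^3)$.

**Algorithm 1** $\text{Chain}(T,a,b,\varepsilon)$. Returns $x\in[a,b]$ with $F(x)\le\min F+\varepsilon$.

1. Set $w\leftarrow\lceil15D^2/\varepsilon\rceil$ and $N\leftarrow w^2$.
2. Set $y_j^0\leftarrow a$ for $1\le j<N$.
3. For $t=0,\dots,N-1$, set $u^t\leftarrow S(a,y^t)$, and then for $1\le j<N$ set
$$y_j^{t+1}\leftarrow\Big(1-\frac1w\Big)\widetilde T(u_j^t)+\frac1w\Big(a+\frac{j+t}{2N}\,\ell\Big).$$
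4. Choose $t<N$ minimizing $m_t=\sum_j\langle y_j^{t+1}-y_j^t,\ell\rangle$.
5. Choose $i$ minimizing $\|u_i^t-u_{i-1}^t\|$, and return $u_i^t$.

**Description of Algorithm 1.** Line 3 solves a tridiagonal system and makes $N-1$ oracle calls per round. The second term of the update increases slightly with $j$ and $t$, which keeps the iterates ordered despite evaluation errors. Line 4 selects a round in which the chain barely moves. Line 5 selects the slowest point of that chain.

**Analysis of Algorithm 1.** We work with the perturbed pair

$$F'(x)=\Big(1-\frac1w\Big)F(x)+\frac1{2w}\|x-b\|^2,\qquad T'(x)=\Big(1-\frac1w\Big)T(x)+\frac bw,$$

which also satisfies the hypotheses of Theorem 2. Let $q$ minimize $F'$ on $[a,b]$, so that $T'(q)=q$.

By Lemma 3.1, the continuous map $v\mapsto S(q,(T'(v_j))_{0<j<N})$ preserves the compact convex set of increasing sequences from $q$ to $b$. Let $v$ be a fixed point, which exists by Brouwer's theorem. The chain $v$ is used only in the analysis.

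**Lemma 3.3.** *For $0\le t<N$, the data $(a,y^{t+1})$ are increasing, and*

$$0\preceq T'(u_j^t)-y_j^{t+1}\preceq\ell/w,\qquad y^t\preceq y^{t+1},\qquad u^t\preceq v.$$

*Proof.* We use induction on $t$. The data $(a,y^t)$ are increasing, so $u^t$ is an increasing sequence in $[a,b]$. Write

$$y_j^{t+1}=\Big(1-\frac1w\Big)T(u_j^t)+\frac aw+\sigma_j^t,\qquad\sigma_j^t=2(j+t)h+\xi_j^t,\qquad-h\preceq\xi_j^t\preceq h.$$

The vector $\sigma_j^t$ is nondecreasing in both $j$ and $t$. Since $1\le j+t\le2N-2$, we also have $0\preceq\sigma_j^t\preceq4Nh=\ell/w$.

It follows that $y_j^{t+1}$ lies in $[a,b]$ and is nondecreasing in $j$, and that $T'(u_j^t)-y_j^{t+1}=\ell/w-\sigma_j^t$ lies in $[0,\ell/w]$.

We have $y^0\preceq y^1$. For $t\ge1$, the relation $y^{t-1}\preceq y^t$ implies $u^{t-1}\preceq u^t$, and hence $y^t\preceq y^{t+1}$.

Finally, $y_j^t\preceq T'(v_j)$. This is immediate for $t=0$, and otherwise $y_j^t\preceq T'(u_j^{t-1})\preceq T'(v_j)$. Since $a\preceq q$ and $S$ preserves the order, $u^t\preceq v$. ∎

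*Proof of Theorem 2.* All energies below are defined using $F'$, which is $D$-Lipschitz. By Lemma 3.1, $F'$ changes by at most $2\delta$ across one increment of a chain.

The residuals $\rho_j$ of $v$ vanish, so Lemma 3.2 gives

$$E_N(v)\le E_1(v)+3\delta\le F'(q)+4\delta.$$

Fix $t$ and put $u=u^t$. We have $u_{N-1}\preceq v_{N-1}\preceq b$. By (2), both $\|b-v_{N-1}\|$ and $\|v_{N-1}-u_{N-1}\|$ are at most $\|b-u_{N-1}\|\le2D/w$. Therefore

$$E_N(u)\le E_N(v)+\delta\le F'(q)+5\delta.$$

By Lemma 3.3, the residuals $\rho_j=T'(u_j)-y_j^t$ satisfy $0\preceq\rho_j\preceq y_j^{t+1}-y_j^t+\ell/w$. Using $0\preceq d_j\preceq2\ell/w$ and $\sum_jd_j=\ell$, we get for every $i$ that

$$\frac12\sum_{j=i}^{N-1}\langle\rho_j,d_j+d_{j+1}\rangle\le\frac{2m_t}w+\delta.$$

Lemma 3.2 now gives $E_i(u)\le F'(q)+9\delta+2m_t/w$. Also $F'(u_i)\le E_i(u)+\frac{w^2}2\|d_i\|^2+\delta$. The difference $F'-F$ varies by at most $2\delta$ over $[a,b]$. Hence, for all $t$ and $i$,

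$$F(u_i^t)\le\min F+12\delta+\frac{2m_t}w+\frac{w^2}2\|u_i^t-u_{i-1}^t\|^2.\tag{6}$$

The sum of the $m_t$ telescopes to at most $ND^2$, so $2m_t/w$ has average at most $2\delta$ over $t$. For each $t$, the last term of (6) has average at most $\delta$ over $i$, by Lemma 3.1. The returned point therefore has error at most $15\delta\le\varepsilon$. The algorithm makes fewer than $N^2=w^4$ oracle calls. ∎

**Remark 3.4.** The proof also gives a version of Topkis's monotonicity theorem [Top78] without a lattice. Suppose $F_1,F_2$ satisfy the hypotheses on the same interval and $T_1\preceq T_2$ pointwise. Then they have global minimizers $q_1\preceq q_2$. Indeed, the two exact runs of Algorithm 1 are ordered. By averaging, one pair $(t,i)$ makes the error in (6) at most $18\delta$ for both. Now let $w\to\infty$ along a convergent subsequence.

**Example 1.** Let $X$ be a random vector in $\mathbb R^m$ with $\Sigma=\mathbb E XX^\top$, let $Z$ be an independent standard Gaussian vector, and let $\lambda>0$. For positive semidefinite $Q$ define

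$$F(Q)=\tfrac12\|\Sigma-Q\|_F^2+\tfrac2\lambda\,I\big(X;(\lambda Q)^{1/2}X+Z\big).$$

Then $\frac\lambda2\min F$ is the limiting mutual information per row in symmetric rank-$m$ matrix estimation [LM19]. In general $F$ is nonconvex.

By the matrix I-MMSE identity [RPD18], $T(Q)=\Sigma-\mathrm{MMSE}(\lambda Q)$. This map takes values in $[0,\Sigma]$ and preserves the semidefinite order. Minimizers of $F$ are fixed points, so they lie in $[0,\Sigma]$. Theorem 2 minimizes $F$ to error $\varepsilon\|\Sigma\|_F^2$ with $O(\varepsilon^{-4})$ MMSE evaluations, for every prior and every rank.

## 4 Minimization over $\mathbb R^n$

Two things are needed to apply Theorem 2 to a $C$-submodular function. First, a gradient step need not preserve a nonpolyhedral order, so we use a proximal step. Second, we must find an invariant interval, which we do by gradient descent on a tilted function.

**Lemma 4.1.** *Let $f$ be $C$-submodular with $\|\nabla^2f\|\le\beta$, and let $0<\varepsilon\le\beta R^2$. Suppose some point of norm at most $R$ has value at most $\inf f+\varepsilon$. Put $\kappa=4\beta R^2/(r\varepsilon)$. Given an $r$-center $e$, we can find a point of value at most $\inf f+3\varepsilon$ with $O(\kappa^8\log\kappa)$ gradient evaluations. Each evaluation may have error $c\beta R\kappa^{-7}$, where $c>0$ is an absolute constant.*

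*Proof.* Rescale so that $R=1$ and $\beta=1/4$. Then $\varepsilon\le1/4$ and $\kappa=1/(r\varepsilon)$. Assume $\inf f=0$. We order $\mathbb R^n$ by the acute cone $K=C\cap C^*$, and note that $r\le1$.

**The proximal map.** Let $g(x)=f(x)+\frac\varepsilon2\|x\|^2$. It is $C$-submodular and $\|\nabla^2g\|\le1/2$. A global minimizer $p$ of $g$ has $g(p)\le3\varepsilon/2$, and hence $\|p\|\le2$. Define

$$F(x)=\min_y\big\{g(y)+\tfrac12\|y-x\|^2\big\}.$$

The minimand is strongly convex. Its minimizer $T(x)$ solves $y+\nabla g(y)=x$, and $\nabla F(x)=x-T(x)$. Directly from the definition, $T(p)=p$, $F(p)=g(p)$, $f(T(x))\le F(x)$, and

$$F(x)\ge\tfrac\varepsilon4\|x\|^2,\qquad F(x+z)\le F(x)+\langle\nabla F(x),z\rangle+\tfrac12\|z\|^2.\tag{7}$$

For any $x,x'$ we have $x'-x=(I+\bar H)(T(x')-T(x))$, where $\bar H$ is an average of Hessians of $g$. By Lemma 2.1, $T$ preserves the order.

The point $T(x)$ is the fixed point of the $\frac12$-contraction $y\mapsto x-\nabla g(y)$. So it can be computed to accuracy $\zeta<1$ from $O(\log((2+\|x\|)/\zeta))$ gradients, each with error at most $\zeta/4$.

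**The interval.** Let $s=\sqrt\varepsilon$. Starting from $x_0=2e/r\succeq p$, iterate

$$x_{k+1}=T(x_k)+se+\xi_k,$$

where the evaluation error satisfies $\|\xi_k\|\le sr/8$. Stop at the first $k$ with $\|x_{k+1}-x_k\|\le sr/2$, and set $b=x_k$.

Since $se+\xi_k\in K$, every iterate satisfies $x_k\succeq p$. At termination, $b-T(b)$ is within $5sr/8$ of $se$. Thus

$$p+z\preceq T(b)+z\preceq b\qquad\text{whenever }\|z\|\le sr/4.$$

To bound the number of steps, let $G(x)=F(x)-s\langle e,x\rangle$. The step $z=x_{k+1}-x_k$ equals $-\nabla G(x_k)+\xi_k$. Before termination, (7) gives

$$G(x_{k+1})-G(x_k)\le-\tfrac12\|z\|^2+\|\xi_k\|\|z\|\le-\tfrac14\|z\|^2\le-\varepsilon r^2/16.$$

Also by (7), $G(x_0)\le9/r^2$ and $G(x)\ge(s\|x\|/2-1)^2-1$. So the iteration stops after $O(1/(\varepsilon r^4))$ steps, and all iterates up to $b$ have norm at most $9/(rs)$.

The same procedure with $-e$ produces $a$. Then $a\preceq T(a)$ and $T(b)\preceq b$, so $T$ maps $[a,b]$ into itself. This interval contains the ball of radius $sr/4$ around $p$, and $D^2=O(1/(r^2\varepsilon))$.

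**Applying Theorem 2.** Run Algorithm 1 with accuracy $\min\{\varepsilon,D^2\}$, so that $w=O(\kappa^2)$. Condition (5) holds if $T$ is evaluated to accuracy $sr/(8w^3)=\Omega(\kappa^{-7})$. After $O(\kappa^8)$ such evaluations we have a point $x$ with $f(T(x))\le F(x)\le5\varepsilon/2$.

Since $f\ge0$ and $\|\nabla^2f\|\le1/4$, we have $\|\nabla f(T(x))\|^2\le f(T(x))/2\le1$. Any point within $\varepsilon/4$ of $T(x)$ therefore has value at most $3\varepsilon$, and we return one. ∎

*Proof of Theorem 1.* For (a), the origin is a valid answer if $\varepsilon>\beta R^2$. Otherwise apply Lemma 4.1 with $\varepsilon/3$.

For (b), we may assume $\varepsilon\le LR$. Let $f_\sigma(x)=\mathbb Ef(x+\sigma Z)$, where $Z$ is standard Gaussian and $\sigma=\varepsilon/(8L\sqrt n)$. Then $|f_\sigma-f|\le\varepsilon/8$ and $\|\nabla^2f_\sigma\|\le L/\sigma$.

Condition (1) says that $t\mapsto\langle v,\nabla f(x+tu)\rangle$ is nonincreasing for each orthogonal pair $u\in C$, $v\in C^*$. Averaging preserves this property, so $f_\sigma$ is $C$-submodular. Lemma 4.1 with accuracy $\varepsilon/4$ returns a $3\varepsilon/4$-approximate minimizer of $f_\sigma$. This is an $\varepsilon$-approximate minimizer of $f$.

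It remains to supply the gradients. The vector $(f(x+\sigma Z)-f(x))Z/\sigma$ has mean $\nabla f_\sigma(x)$ and second moment at most $3n^2L^2$. Average polynomially many fresh samples for each query. By Chebyshev's inequality and a union bound, all answers have the required accuracy with high probability. ∎

**Remark 4.2.** The direction $e$ cannot be omitted. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\sigma\in\{\pm1\}^n$, the function $\frac12\|x\|^2-n\prod_i\chi(\sigma_ix_i)$ is submodular for the orthant containing $\sigma$, with $\beta,R\le\operatorname{poly}(n)$. Its minimum is at most $-n/2$, but it equals $\frac12\|x\|^2$ outside that orthant. If $\sigma$ is unknown, $\Omega(2^n)$ queries are needed.

## 5 A Dichotomy for Smooth Cost Functions

### 5.1 Preliminaries

**Admissible cones.** Call an acute cone $C\subseteq\mathbb R^d$ *admissible* if every $f\in\mathcal L$ of arity $k$ is $C^k$-submodular. The cone $\{0\}$ is always admissible.

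Let $C$ be admissible, $V=\operatorname{span}C$, and $W=C^\perp$. Applying (1) to $u\in C^k$ and $\pm v\in W^k$ shows that every Hessian is block diagonal for the decomposition $V^k\oplus W^k$. Hence

$$f(x)=f(x_V)+f(x_W)-f(0).\tag{8}$$

**Definable sets.** Smooth costs impose constraints only approximately. The following definition lets us reason as if they were exact. For now, instances may have real coefficients.

**Definition 5.1.** Let $M\subseteq(\mathbb R^d)^k$ be nonempty and compact. An instance $\Phi(x,y)$ with auxiliary variables $y$ has *excess* $\phi(x)=\min_y\Phi(x,y)-\min\Phi$. It is an *$\eta$-gadget* for $M$ if

- $\phi(x)\ge1/\eta$ whenever $\operatorname{dist}(x,M)\ge\eta$, and
- every point of $M$ is within $\eta$ of some $x$ with $\phi(x)\le\eta$.

The set $M$ is *definable* if it has an $\eta$-gadget for every $\eta>0$.

**Lemma 5.2.**

*(a) The set of minimizers of an instance is definable.*

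*(b) Products of definable sets, and their projections onto subsets of the variables, are definable.*

*(c) Let $M$ be definable. Let $P(x,z)$ be a nonnegative combination of costs from $\mathcal L$, springs, and anchors, with a positive anchor on each variable in $z$. Then the set of minimizers of $P$ subject to $x\in M$ is definable.*

*(d) A definable set has $\eta$-gadgets with rational coefficients for every $\eta>0$.*

The proof is in Appendix A.

### 5.2 Conic families are tractable

*Proof of Theorem 3(a).* Let $C$ witness that $\mathcal L$ is conic, with $V,W$ as above. If $u\in C^m$ and $v\in(C^*)^m$ are orthogonal, then $\langle u_i,v_i\rangle=0$ for every $i$. So every cost term satisfies (1), even if it repeats a variable, and so does every anchor. For a spring,

$$\langle v_i-v_j,u_i-u_j\rangle=-\langle v_i,u_j\rangle-\langle v_j,u_i\rangle\le0.$$

Thus $\Phi$ is $C^m$-submodular. It is also convex along $W^m$, and it splits as in (8).

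Add a scalar variable $t$ on which $\Phi$ does not depend, and consider the acute cone

$$\widehat C=\{(t,x):x_V\in C^m,\ \|x_W\|\le t\}.$$

Suppose $(t,u)\in\widehat C$ and $(t',v)\in\widehat C^*$ are orthogonal. Then $\langle u_V,v_V\rangle=0$, and either $u_W,v_W$ point in opposite directions or one of them vanishes. So each Hessian $H$ of $\Phi$ satisfies

$$v^\top Hu=v_V^\top Hu_V+v_W^\top Hu_W\le0.$$

That is, $\Phi$ is $\widehat C$-submodular.

Fix a rational $e_0\in\mathbb R^d$ with $\|e_0\|\le1/4$ whose projection onto $V$ lies in the relative interior of $C$. Then $(m,e_0,\dots,e_0)/(2m)$ is an $\Omega(1/m)$-center of $\widehat C$.

The Hessian of $\Phi$ has norm $\operatorname{poly}(B)$. Every minimizer satisfies $\sum_i\lambda_i\|x_i-c_i\|^2\le\Phi(0)$, so it has norm $\operatorname{poly}(B)$. Now apply Lemma 4.1, computing gradients by finite differences. That lemma tolerates inverse polynomial errors, so polynomially many bits of precision suffice. ∎

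**Example 2.** Let $d=3$ and $z=(t,x,y)$. Consider the five unary costs

$$\|z\|^2\pm2tx,\qquad\|z\|^2\pm2ty,\qquad x^2+y^2+1+\cos t.$$

All five are submodular for the second-order cone, so this family is tractable. The last cost is nonconvex, so $C=\{0\}$ is not a witness. By Lemma 2.1 applied to the first four, an admissible cone is preserved by the Lorentz boosts in $x$ and $y$, and hence by the connected Lorentz group. The only nonzero acute cones with this property are the second-order cone and its negative.

### 5.3 All other families are NP-hard

Suppose that $\mathcal L$ is not conic. Choose an admissible cone $C$ whose span $V$ has maximum dimension, and let $W=V^\perp$. Some $f\in\mathcal L$, of arity $k$, is then nonconvex along $W^k$. We first use it to build a two-state variable.

**Lemma 5.3.** *There is a definable set $\{p_0,p_1\}\subseteq\mathbb R^d$ with $0\ne p_1-p_0\in W$.*

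*Proof.* For small $\lambda>0$, the restriction $g$ of $f+\lambda\|\cdot\|^2$ to $W^k$ is nonconvex. Pick a point at which $g$ exceeds its convex envelope, and let $\xi$ be a subgradient of the envelope there. Since $g$ is continuous and grows superlinearly, the value of the envelope is attained by a convex combination of at least two distinct points. All of these points minimize $g-\langle\xi,\cdot\rangle$.

Consider the instance $\Phi(x)=f(x)+\lambda\|x-\xi/(2\lambda)\|^2$. By (8), its minimizers form a product of a subset of $V^k$ and a subset of $W^k$, and the second factor has at least two points. So for some $i$, their projection onto $x_i$ is $A_V\times A_W$, where $A_V\subseteq V$, $A_W\subseteq W$, and $|A_W|\ge2$.

Choose $c\in\mathbb R^d$ as follows. Let $c_V$ be the negative of a point of largest norm in $A_V$, so that $A_V$ has a unique farthest point from $c_V$. Let $c_W$ be the center of the smallest ball in $W$ containing $A_W$, so that $A_W$ has at least two farthest points from $c_W$.

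Let $A$ be the set of points of $A_V\times A_W$ farthest from $c$. It has at least two points, lies on a sphere, and lies in a translate of $W$. The function $(2/\lambda)\Phi-\|x_i-c\|^2$ is an instance up to an additive constant. Minimizing it over $\arg\min\Phi$ and projecting shows that $A$ is definable.

Among the definable subsets of $A$ with at least two points, choose $M$ of least affine dimension $j$. The rest of the proof uses only springs and anchors. So we may choose the origin and scale such that the affine hull of $M$ is a subspace $U$ and $M$ lies on its unit sphere.

For a unit vector $e\in U$, minimizing the anchor $\|x-e\|^2$ over $M$ selects the maximizers of $\langle e,x\rangle$. They form a definable set of dimension less than $j$, which must be a single point. So every relative boundary point of $\operatorname{conv}M$ belongs to $M$. A convex body whose boundary lies on the unit sphere is the unit ball. Hence $M$ is the whole unit sphere of $U$.

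Suppose $j\ge2$. On $M\times M$ we have

$$\|x-y\|^2+\|x-e\|^2+\|y+e\|^2=\|x-y-e\|^2+3.$$

The minimizers project onto $\{x\in M:\langle x,e\rangle=1/2\}$. This definable set has dimension $j-1\ge1$, contradicting the choice of $M$. So $j=1$, and $M$ has two points. ∎

Next we show that switching this variable can move two others in conflicting directions.

**Lemma 5.4.** *There are $u,u'\in\mathbb R^d$ with $\langle u,u'\rangle<0$ such that $\{(u,u'),(-u,-u')\}$ is definable.*

*Proof.* Call a pair of tuples $(y_0,y_1)$ a *signal* if $\{(p_0,y_0),(p_1,y_1)\}$ is definable. Minimizing a spring over $\{p_0,p_1\}^2$ shows that $(p_0,p_1)$ is a signal. Signals are closed under three operations.

- They can be projected, by Lemma 5.2(b).
- They can be concatenated. Take the product of the two sets and minimize a spring between the two copies of the first variable.
- Let $P(y,z)$ be as in Lemma 5.2(c), and suppose $P(y_\sigma,\cdot)$ has a unique minimizer $z_\sigma$ for $\sigma=0,1$. Then $(z_0,z_1)$ is a signal. To see this, add an anchor at $p_0$ or $p_1$ on the first variable, weighted so that the two minimum values agree.

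Let

$$K_0=\{\alpha(y_1-y_0):\alpha\ge0,\ (y_0,y_1)\text{ is a signal in }\mathbb R^d\},$$

and let $K$ be its closure. For $\alpha,\alpha'\ge0$ with $\alpha+\alpha'<1$, two springs and an anchor have minimizer $z=\alpha y+\alpha'y'+(1-\alpha-\alpha')c$, with $c$ arbitrary. So $K_0$ is closed under addition and nonnegative scaling. Moreover, for every $y\in\mathbb R^d$ and $u\in K_0$, the pair $(y,y+su)$ is a signal for all small $s>0$, with the range of $s$ independent of $y$.

Now take any $f\in\mathcal L$ of arity $k$, any point $x$, and any $u\in K_0^k$. For small $\tau>0$, the function

$$P(y,z)=4\tau f(z)+\|z-y\|^2+\|z\|^2$$

is strongly convex in $z$. Its minimizer $z(y)$ solves $z+\tau\nabla f(z)=y/2$. Choose $y$ with $z(y)=x$. The operations above show that $z(y+su)-z(y)\in K_0^k$ for small $s>0$. Divide by $s$, let $s\to0$, and take closures. This gives

$$(I+\tau\nabla^2f(x))^{-1}K^k\subseteq K^k.$$

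These matrices also preserve $W^k$, by (8). So Lemma 2.1 shows that every $f\in\mathcal L$ is $(K\cap W)^k$-submodular.

Suppose that $K$ is acute. Then the orthogonal sum $C'=C+(K\cap W)$ is an acute cone. It is also admissible. Indeed, a vector in the dual of $(C')^k$ that is orthogonal to $u\in(C')^k$ is orthogonal to both $u_V$ and $u_W$, and (1) applies to each. But $C'$ contains $p_1-p_0\notin V$, contradicting the choice of $C$.

So $K$ is not acute, and $K_0$ contains $u,u'$ with $\langle u,u'\rangle<0$. After scaling them down, $(-u,u)$ and $(-u',u')$ are signals. Concatenate them and project away the first variable. ∎

*Proof of Theorem 3(b).* We use the following result [AK00]: for some constant $\gamma>0$, it is NP-hard to find a cut in a 3-regular graph whose size is at least $1-\gamma$ times the maximum. In such a graph on $m$ vertices, the maximum cut has size at least $3m/4$.

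Take $u,u'$ from Lemma 5.4. Put $J=\|u-u'\|^2$ and $\Delta=-4\langle u,u'\rangle>0$. For signs $\sigma,\sigma'\in\{\pm1\}$,

$$\|\sigma u-\sigma'u'\|^2=J-\Delta\cdot\mathbf 1[\sigma\ne\sigma'].$$

Fix a small constant $\eta>0$ and a rational $\eta$-gadget $\Phi$ for $\{\pm(u,u')\}$. Given a 3-regular graph with $m$ vertices and edge set $E$, form an instance $\Psi$ as follows. For each vertex $i$, take a disjoint copy of $\Phi$ with main variables $(x_i,x_i')$. For each edge $ij$ with $i<j$, add the spring $\|x_i-x_j'\|^2$.

Let $Z=m\min\Phi+J|E|$. The implied constants below depend only on $u$ and $u'$. Placing each gadget near $\pm(u,u')$ according to a maximum cut gives

$$\min\Psi\le Z-\Delta\cdot\operatorname{maxcut}+O(\eta m).$$

Conversely, fix a coordinate in which $u$ is nonzero. Given any assignment to the variables, define a cut by the sign of that coordinate in each $x_i$. For small $\eta$, the spring on an edge whose two gadgets are within $\eta$ of $\{\pm(u,u')\}$ costs at least $J-\Delta\cdot\mathbf 1[\text{the edge is cut}]-O(\eta)$. Every other gadget has excess at least $1/\eta\ge3J$, which pays $J$ for each of its three edges. Hence

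$$\Psi\ge Z-\Delta\cdot\operatorname{cut}-O(\eta m).$$

A $1$-additive approximate minimizer of $\Psi$ therefore gives a cut within $(1+O(\eta m))/\Delta$ of the maximum. For small $\eta$ and large $m$, this is less than $3\gamma m/4$. The instance $\Psi$ uses only unit springs and the finitely many costs and coefficients in $\Phi$. ∎

## A Additional Proofs

*Proof of Lemma 5.2.* (a) An instance is continuous and coercive. So its set of minimizers is compact, and at distance at least $\eta$ from that set its excess is bounded below by a positive constant. Multiply the instance by a large number.

(b) For a product, add $\eta/2$-gadgets on disjoint variables. For a projection, declare the discarded variables auxiliary.

(c) Let $\pi$ be the minimum of $P$ subject to $x\in M$, and let $M'$ be the set of minimizers. It is nonempty and compact, because $P$ is nonnegative and coercive in $z$ uniformly in $x$.

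Fix $\eta>0$. There is $\gamma>0$ such that $P(x,z)\ge\pi+\gamma$ whenever $\operatorname{dist}(x,M)\le\gamma$ and $\operatorname{dist}((x,z),M')\ge\eta$. Otherwise, counterexamples with $\gamma\to0$ would be bounded, and a limit point would lie in $M'$ while having distance at least $\eta$ from it.

Let $\Lambda=(1+1/\eta)/\gamma$, and let $\Phi_\zeta$ be a $\zeta$-gadget for $M$ with excess $\phi_\zeta$. The instance $\Phi_\zeta+\Lambda P$ has excess $\psi-\min\psi$, where

$$\psi(x,z)=\phi_\zeta(x)+\Lambda(P(x,z)-\pi).$$

As $\zeta\to0$, the following bounds hold uniformly.

- If $\operatorname{dist}(x,M)\ge\zeta$, then $\psi\ge1/\zeta-\Lambda\pi$.
- If $\operatorname{dist}(x,M)<\zeta$, then $\psi\ge-o(1)$ by compactness. If in addition $\operatorname{dist}((x,z),M')\ge\eta$, then $\psi\ge1+1/\eta$.
- Every point of $M'$ is within $\zeta$ of a point with $\psi\le o(1)$, by uniform continuity of $P$ near $M'$.

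Hence $\min\psi=o(1)$, and for small $\zeta$ this instance is an $\eta$-gadget for $M'$.

(d) Let $\Phi$ be an $\eta/2$-gadget. Approximate its positive weights and its anchor points by rationals. All terms are nonnegative, so for any $\theta\in(0,1)$ we obtain a rational instance $\Phi'$ with $|\Phi'-\Phi|\le\theta(1+\Phi)$ everywhere. The excesses then satisfy

$$|\phi'-\phi|\le\theta\phi+2\theta(1+\min\Phi).$$

For small $\theta$, the instance $\Phi'$ is an $\eta$-gadget. ∎
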